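\documentclass[runningheads,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathcal D}
\newcommand{\game}{\mathcal G}
\newcommand{\aut}{\mathcal A}
\newcommand{\E}{\mathcal E}
\newcommand{\Prob}{\mathcal P}
\newcommand{\val}{\mathtt{val}}
\newcommand{\mem}{\mathtt{mem}}
\newcommand{\ind}{\mathtt{ind}}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\hi}{\mathit{hi}}
\newcommand{\Tmax}{T_{\max}}
\newcommand{\Tmin}{T_{\min}}
\newcommand{\sca}[2]{\langle#1,#2\rangle}

\begin{document}
\title{The Memory of Borel Payoffs in\\ Concurrent Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study concurrent stochastic games with finitely many states, actions and
transition colours, and a bounded Borel payoff. The memory of a payoff is the
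least number of memory modes with which, in every such game, Max can play
$\eps$-optimally, and optimally whenever that is possible. We determine this
number for every payoff. For a nonconstant payoff of Baire class~1 it is the
number of nonconstant residuals up to positive affine transformations; outside
Baire class~1 it is infinite. Hence memoryless strategies suffice exactly for
the payoffs of Everett's recursive games, bounded memory characterises the weak
$\omega$-regular objectives, and reachability and safety are the only
memoryless objectives. We also give the corresponding characterisations for
countably infinite action sets.
\end{abstract}

\section{Introduction}

\paragraph{Background.}
A concurrent stochastic game is played by Max and Min on a finite set of
states. In every step the players pick actions simultaneously, and the pair of
actions determines a lottery over a colour and the next state. Min pays Max an
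amount that depends on the infinite sequence of colours.

How much of the past Max must remember depends on this payoff. For discounted
payoffs he has memoryless optimal strategies~\cite{Shapley}. In Everett's
recursive games, which include reachability games, optimal strategies may fail
to exist, but there are memoryless $\eps$-optimal ones~\cite{Everett}. Bordais,
Bouyer and Le Roux~\cite{BBLreach} proved that, for reachability, exact
optimality does not need memory either: wherever Max has an optimal strategy,
he has a memoryless one. Kiefer, Mayr, Shirmohammadi and Totzke~\cite{KMST}
extended this to countably infinite action sets for Max, and showed that it
fails with infinite action sets for Min.

The reachability theorem has no analogue for mean payoff~\cite{BF},
B\"uchi~\cite{dAH} or co-B\"uchi~\cite{BBLbuchi} objectives, each of which has
its own counterexample. For turn-based games there are general theories of which
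payoffs need how much memory~\cite{DJW,GZ,CN,BORV}. For concurrent games we know
of no characterisation of the payoffs that satisfy the reachability theorem,
with or without a bounded amount of memory.

\paragraph{Our contribution.}
We give such a characterisation for all bounded Borel payoffs $f$ over a finite
set of colours. Let $\mem(f)$ be the least $k$ such that, in every game with
finitely many states and actions, whatever expected payoff Max can guarantee he
can guarantee with $k$ memory modes. Let $\ind(f)$ be the number of nonconstant
residuals $x\mapsto f(ux)$, counted up to positive affine transformations.
Theorem~\ref{thm:main} states that for nonconstant~$f$
\[
 \mem(f)\ =\ \begin{cases}
   \ind(f) & \text{if $f$ is a pointwise limit of continuous functions,}\\
   \infty  & \text{otherwise.}
 \end{cases}
\]
The upper bound uses deterministic memory that reads only colours. The lower
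bound holds for private randomised memory that reads everything. The theorem
and its proof have the following consequences.
\begin{itemize}
\item The memoryless payoffs are exactly those of Everett's games: each colour
stops the game with a fixed probability and a fixed terminal reward, and all
plays that never stop are worth the same. Among objectives (payoffs with values
$0$ and~$1$) only reachability and safety remain, in the form where some
colours win at once and others lose at once.
\item An objective has bounded memory if and only if it is weak
$\omega$-regular.
\item Every nonconstant prefix-independent payoff needs infinite memory in some
finite game.
\item Both players need the same memory: $\mem(f)=\mem(-f)$.
\end{itemize}
Theorem~\ref{thm:actions} treats countably infinite action sets. If only Max
may have them, the topological condition becomes lower semicontinuity. This is
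a converse to the theorem of~\cite{KMST}: among objectives, that theorem holds
for reachability alone. If only Min may have them, the condition becomes upper
semicontinuity.

One may also let the finite memory bound depend on the game. We show that this
admits no further payoffs of finite index, and no further Boolean combinations
of open sets. It does admit a non-regular objective, and we do not characterise
this larger class in full.

\section{Preliminaries}

We write $\dist(X)$ for the set of probability distributions on a countable
set~$X$. Throughout, $C$ is a finite nonempty set of \emph{colours}, and
$C^\omega$ carries the product topology.

\subsection*{Stochastic Games and Strategies}
A \emph{game} has a finite set $S$ of states, an initial state, nonempty
countable action sets $A(s)$ for Max and $B(s)$ for Min, and transition
probabilities $p(s,a,b)\in\dist(C\times S)$. It is \emph{finite} if all action
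sets are finite. Histories and plays record states, actions and colours, and
use only transitions of positive probability. A \emph{strategy} maps histories
to distributions over the player's actions.

A strategy \emph{with $k$ modes} is given by a set $M$ of size~$k$, an initial
distribution on~$M$, a distribution over actions for each state and mode, and a
distribution of the next mode for each mode and step $(s,a,b,c,s')$. Min does
not observe the modes. Conditioning on the history turns this into an ordinary
strategy. For $k=1$ the strategy is \emph{memoryless}.

\subsection*{Payoffs}
A \emph{payoff} is a bounded Borel function $f:C^\omega\to\R$. An
\emph{objective} is a Borel set $W\subseteq C^\omega$, identified with its
indicator function. A payoff is of \emph{Baire class~1} if it is a pointwise
limit of continuous functions. An objective is \emph{weak $\omega$-regular} if
it is recognised by a deterministic \emph{weak} automaton, that is, one whose
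acceptance depends only on the strongly connected component in which the run
ends. Equivalently, it is a Boolean combination of closed $\omega$-regular
sets.

The \emph{residual} of $f$ after $u\in C^*$ is $f_u(x)=f(ux)$. We call $f$
\emph{prefix-independent} if $f_u=f$ for all~$u$. For a nonconstant payoff $g$
let $\widehat g=(g-\inf g)/(\sup g-\inf g)$. The \emph{normalised residuals} of
$f$ are the functions $\widehat{f_u}$ with $f_u$ nonconstant. Their number is
the \emph{index} $\ind(f)$.

\subsection*{Value and Memory}
A Max strategy $\sigma$ \emph{guarantees} a threshold $t\in\R$ if
$\E_{\sigma,\pi}(f)\ge t$ for all Min strategies~$\pi$. The \emph{value}
$\val_f(\game)$ is the supremum of the thresholds that Max can guarantee. A
strategy is \emph{$\eps$-optimal} if it guarantees the value minus~$\eps$, and
\emph{optimal} if it guarantees the value.

We say that \emph{$k$ modes suffice} for $f$ in a game if every threshold that
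Max can guarantee is guaranteed by some strategy with $k$ modes. The
\emph{memory} $\mem(f)$ is the least $k\ge1$ such that $k$ modes suffice in all
finite games, or $\infty$ if there is none. We call $f$ \emph{finite-memory} if
in all finite games finitely many modes suffice, where their number may depend
on the game and the threshold.

We use three known results. In the last two the game is \emph{uncoloured}, and
the payoff depends on the sequence $s_0s_1\cdots$ of states. A strategy is
\emph{$\eps$-good} if it is $\eps$-optimal from every state, and optimal from
every state from which some strategy is optimal.
\begin{description}
\item[(F1)] In a finite game, for every payoff and $\eta>0$, Min has a strategy
that holds the expected payoff to at most the value plus~$\eta$ against all Max
strategies~\cite{Martin,MS}.
\item[(F2)] In a finite game with payoff $\liminf_n e(s_n)$, where $e:S\to\R$,
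Max has for every $\eps>0$ a memoryless strategy that is $\eps$-optimal from
all states~\cite{Secchi}.
\item[(F3)] If Min's action sets are finite, Max has for every $\eps>0$ an
$\eps$-good memoryless strategy for reaching a given sink. If Max's action sets
are finite, he has a memoryless strategy for avoiding a given sink that is
optimal from all states~\cite[Sections 4 and~6]{KMST}.
\end{description}

\subsection*{Building Games}
In the one-state game $\Tmax$ Max picks every colour, and in $\Tmin$ Min does.
Their values are $\sup f$ and $\inf f$. The game $u\cdot\game$ emits the word
$u$ and then continues as~$\game$. It shows that if $f$ is finite-memory then
so is every positive affine image of~$f_u$.

Given finite games $T_1,\dots,T_n$ and distributions $P_i$ on $\{1,\dots,n\}$,
the \emph{menu} with options $P_i$ has a new initial state. There Max picks an
option~$i$, and each player picks an initial action for every~$T_j$. Then $j$
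is drawn from~$P_i$, the first step of $T_j$ is played with the chosen actions,
and the play continues in~$T_j$. The \emph{worth} of option $i$ is
$\sum_jP_i(j)\,\val_f(T_j)$. Max can obtain it up to any $\eta>0$. By (F1), one
Min strategy holds every option to its worth plus~$\eta$. Menus in which Min
picks the option are defined in the same way.

\section{Leaky Weak Automata}

The payoffs of bounded memory will turn out to be those computed by the
following automata. We borrow the word ``leak'' from~\cite{KMST}.

\begin{definition}
A \emph{leaky weak automaton} $\aut$ has a finite set $Q$ of states, an initial
state~$q_0$, a transition function $\delta:Q\times C\to Q$, functions
$r,\lambda:Q\times C\to[0,1]$ with $r+\lambda\le1$, and a function
$e:Q\to[0,1]$. A transition $(q,c)$ is \emph{leak-free} if $\lambda(q,c)=1$. We
require $e$ to be constant on every strongly connected component of the graph
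of leak-free transitions. For a word $x=c_0c_1\cdots$ with run $q_0q_1\cdots$
put $\Lambda_n=\prod_{i<n}\lambda(q_i,c_i)$ and
\[
 \aut_N(x)=\sum_{n<N}\Lambda_n\,r(q_n,c_n)+\Lambda_N\,e(q_N),
 \qquad \aut(x)=\lim_{N\to\infty}\aut_N(x).
\]
\end{definition}
Thus a transition ends the game with payoff $1$ with probability~$r$, lets it
continue with probability~$\lambda$, and otherwise ends it with payoff~$0$. The
limit exists: either $\Lambda_N\to0$, or the run is eventually leak-free and
$e(q_N)$ is eventually constant. So $\aut$ is of Baire class~1. Its index is at
most~$|Q|$, because each residual is a constant plus a nonnegative multiple of
the function computed from some state.

Conversely, let $f$ be any nonconstant payoff. Call two normalised residuals
\emph{equivalent} if they have the same value in every finite game, and let
$Q_f$ be the set of classes. Then $|Q_f|\le\ind(f)$. For $g\in q\in Q_f$ and
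$c\in C$ define
\[
 r(q,c)=\inf g_c,\qquad \lambda(q,c)=\sup g_c-\inf g_c .
\]
Let $\delta(q,c)$ be the class of $\widehat{g_c}$ if $\lambda(q,c)>0$, and $q$
otherwise. These definitions do not depend on~$g$, since
$\val_{g_c}(\game)=\val_g(c\cdot\game)$ for all finite~$\game$, including
$\Tmin$ and~$\Tmax$. We have
\begin{equation}\label{eq:step}
 g(cx)\ =\ r(q,c)+\lambda(q,c)\,\widehat{g_c}(x),
\end{equation}
where the last term is omitted if $\lambda(q,c)=0$. If $(q,c)$ is leak-free
then $g_c$ is itself a normalised residual, in the class $\delta(q,c)$.

Suppose that $Q_f$ is finite. A \emph{component} $K$ is a strongly connected
component of the graph of leak-free transitions that contains at least one such
transition. We call the leak-free transitions within $K$ its \emph{edges}. For
$q\in K$ let $X_q$ be the compact set of words that label an infinite path of
edges from~$q$. For $g\in q$ put
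\[
 \lo_K=\inf_{x\in X_q}g(x),\qquad \hi_K=\sup_{x\in X_q}g(x).
\]
These are the values of the finite games in which Min, respectively Max, picks
the edges, so they do not depend on $g\in q$. They are monotone along edges, so
they do not depend on $q\in K$ either. We call $K$ \emph{flat} if
$\lo_K=\hi_K$, and then write $e_K$ for this number.

\begin{lemma}\label{lem:flat}
Let $f$ be nonconstant and $Q_f$ finite.
\begin{enumerate}
\item If $f$ is of Baire class~1 then all components are flat.
\item If all components are flat then $\widehat f$ is computed by a leaky weak
automaton with state set~$Q_f$, where $e=e_K$ on each component $K$ and $e$ is
arbitrary elsewhere.
\item If all components are flat, then $f$ is lower semicontinuous if and only
if all $e_K$ are~$0$, and upper semicontinuous if and only if all $e_K$
are~$1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $g\in q\in K$. The restriction of $g$ to $X_q$ is of Baire class~1, so
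it has a point of continuity~\cite[Theorem~24.14]{Kechris}. But on every
nonempty cylinder of $X_q$ it has infimum $\lo_K$ and supremum~$\hi_K$.

(2) Start in the class of~$\widehat f$. Iterating~\eqref{eq:step} gives
\[
 \widehat f(x)=\sum_{n<N}\Lambda_n\,r(q_n,c_n)
   +\Lambda_N\,g_N(c_Nc_{N+1}\cdots)\qquad\text{for some } g_N\in q_N .
\]
If $\Lambda_N\to0$ we are done. Otherwise the run eventually follows the edges
of a component~$K$, and then $g_N(c_Nc_{N+1}\cdots)=e_K=e(q_N)$.

(3) If all $e_K$ are $0$, take $e=0$. Then the continuous functions $\aut_N$
increase to~$\widehat f$, so $f$ is lower semicontinuous. Conversely, let
$g\in q\in K$ and $x\in X_q$. The residual of $g$ after any prefix of $x$ is
normalised, so $g$ has infimum $0$ on every neighbourhood of $x$ in~$C^\omega$.
If $f$, and hence $g$, is lower semicontinuous then $e_K=g(x)=0$. The other
case is symmetric.
\qed
\end{proof}

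\section{Strategies for Leaky Weak Automata}

We first extend the reachability theorem to games that mix reachability and
safety. The division into states with and without optimal strategies, and the
use of Min's value-increasing actions to pay for errors, follow
\cite{BBLreach,KMST}. Mixed actions of maximal support are used for a similar
purpose in~\cite{FTV}. We write $\sca{p(s,\alpha,b)}{v}$ for the expectation of
$v$ at the next state when Max plays the mixed action~$\alpha$.

\begin{proposition}\label{prop:limit}
Consider an uncoloured finite game and $e:S\to[0,1]$ such that $e(s_n)$
converges almost surely from all states under all strategies. For the payoff
$\liminf_n e(s_n)$ and every $\eps>0$, Max has an $\eps$-good memoryless
strategy.
\end{proposition}
\begin{proof}
Let $v$ be the value function and $S_0$ the set of states with an optimal
strategy. For $s\in S_0$ and $\alpha\in\dist(A(s))$, call $b\in B(s)$
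\emph{tight} for $\alpha$ if $\sca{p(s,\alpha,b)}{v}=v(s)$. Call $\alpha$
\emph{preserving} if $\sca{p(s,\alpha,b)}{v}\ge v(s)$ for all~$b$, and every
tight $b$ leads surely to~$S_0$. If an optimal strategy begins with $\alpha$
and Min replies with a tight action, then all continuations of positive
probability are optimal. So optimal strategies begin with preserving actions.

Mixtures of preserving actions are preserving. By averaging finitely many of
them we find a preserving $\alpha_s$ such that, for every preserving~$\alpha$,
\begin{equation}\label{eq:interior}
 \operatorname{supp}\alpha\subseteq\operatorname{supp}\alpha_s,
 \quad\text{and every $b$ tight for $\alpha_s$ is tight for $\alpha$.}
\end{equation}
We may assume that $\sca{p(s,\alpha_s,b)}{v}>v(s)+\eps$ whenever $s\in S_0$ and
$b$ is not tight for~$\alpha_s$.

Obtain a game $\game_1$ by turning each $s\in S_0$ into a sink with
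reward~$v(s)$. A strategy guarantees at least as much in $\game_1$ as in the
original game, where on reaching $s\in S_0$ Min can hold it to nearly~$v(s)$.
By (F2) there is a memoryless strategy $\sigma_1$ in $\game_1$ whose worst-case
expected payoff $w$ satisfies $w\ge v-\eps$. On $S_0$ we have $w=v$. Let
$\sigma$ play $\alpha_s$ on $S_0$ and $\sigma_1$ elsewhere. Then
\begin{equation}\label{eq:sub}
 \sca{p(s,\sigma(s),b)}{w}\ \ge\ w(s)\qquad\text{for all $s$ and $b$,}
\end{equation}
and the inequality is strict if $s\in S_0$ and $b$ is not tight
for~$\alpha_s$.

Fixing $\sigma$ leaves a finite Markov decision process for Min. Almost surely,
the state-action pairs that occur infinitely often form an end component, that
is, a closed and strongly connected subprocess~\cite{dA}. Let $Z$ be any end
component. The function $e$ is constant on~$Z$, since Min can visit all its
states infinitely often. Applying~\eqref{eq:sub} at the maxima of $w$ on $Z$
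shows that $w$ is constant on~$Z$, so \eqref{eq:sub} is an equality there.
Hence at states of $S_0$ only tight actions belong to~$Z$, and $Z$ is either
contained in $S_0$ or disjoint from it.

We claim that $e\ge w$ on~$Z$. If $Z$ is disjoint from~$S_0$, this holds
because Min can stay in $Z$ against $\sigma_1$ in~$\game_1$. Otherwise let Min
use only actions of~$Z$, and let Max use any optimal strategy from a state
of~$Z$. By~\eqref{eq:interior} and induction, Min's actions are tight, Max's
continuations are optimal, and the play stays in~$Z$. So $e\ge v=w$ on~$Z$.

Thus $\lim e(s_n)\ge\lim w(s_n)$ almost surely under~$\sigma$.
By~\eqref{eq:sub}, $w(s_n)$ is a bounded submartingale, so $\sigma$ guarantees
$w(s)$ from every state~$s$.
\qed
\end{proof}

\begin{proposition}\label{prop:upper}
Let $\aut$ be a leaky weak automaton with $k$ states. Then $k$ modes suffice
for $\aut$ in every finite game, and the modes can be taken to be the states
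of~$\aut$, updated by~$\delta$. If $e=0$, Max's action sets may be countably
infinite. If $e=1$, Min's may be.
\end{proposition}
\begin{proof}
Form the product game on $(S\times Q)\cup\{\top,\bot\}$, where $\top$ and
$\bot$ are sinks. At $(s,q)$ draw $(c,s')$ as in the given game~$\game$. Then
move to $\top$ with probability $r(q,c)$, to $(s',\delta(q,c))$ with
probability $\lambda(q,c)$, and otherwise to~$\bot$. Put $e(s,q)=e(q)$,
$e(\top)=1$ and $e(\bot)=0$. Almost every play reaches a sink or is eventually
leak-free, so $e$ converges along it.

If the players see the colours, then strategies in the product correspond to
strategies in~$\game$. The expectation of $e$ after $N$ steps equals the
expectation of $\aut_N$ in~$\game$, so the expected payoffs agree. Now hide the
colours. A player can privately sample the colour of each step from its
conditional distribution given the observed transition. Applied to Max, this
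shows that every threshold he can guarantee in $\game$ he can guarantee in the
uncoloured product. Applied to Min, it shows that a memoryless strategy of the
uncoloured product keeps its guarantee in~$\game$.

The first claim now follows from Proposition~\ref{prop:limit}. If $e=0$ on~$Q$,
the objective in the product is to reach~$\top$. If $e=1$ on~$Q$, it is to
avoid~$\bot$. In these cases (F3) applies.
\qed
\end{proof}

\section{One Mode for Each Residual}

To bound $|Q_f|$ we make Max report the current class, and pay him by the
quadratic scoring rule.

\begin{lemma}\label{lem:count}
If $f$ is nonconstant and $\mem(f)\le k$ then $|Q_f|\le k$.
\end{lemma}
\begin{proof}
Suppose that the words $u_0,\dots,u_k$ have pairwise inequivalent normalised
residuals $g_0,\dots,g_k$. Choose finite games $T_1,\dots,T_n$ such that the
vectors $v_i=(\val_{g_i}(T_j))_{j}\in[0,1]^n$ are distinct. Form a menu whose
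option $i\in\{0,\dots,k\}$ gives probability $2v_i(j)/(3n)$ to~$T_j$,
probability $(n-\|v_i\|^2)/(3n)$ to~$\Tmax$, and the rest to~$\Tmin$. For the
payoff~$g_i$, option $i'$ has worth
\[
 \frac{n+\|v_i\|^2-\|v_i-v_{i'}\|^2}{3n}.
\]
So there is $\Delta>0$ such that, for each payoff~$f_{u_i}$, the worth of
option $i$ exceeds that of every other option by at least~$\Delta$.

Modify the initial state $d$ of the menu as follows. After the players have
chosen their actions, a fair coin is tossed. On heads the menu is executed. On
tails the actions are ignored, one of the nonempty words among the $u_i$ is
chosen uniformly and emitted, and the play returns to~$d$. Let $U$ be the word
emitted before the menu is executed. Its distribution does not depend on the
strategies. The value $V$ of the game is the expected worth of the best option
for~$f_U$.

Consider a strategy with $k$ modes. There is an option $i$ that no mode picks
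at $d$ with probability greater than~$1/2$. We have $U=u_i$ with probability at
least $1/(4(k+1))$, and in that case Max picks another option with probability
at least~$1/2$. So the strategy guarantees at most $V-\Delta/(8(k+1))$. This
contradicts $\mem(f)\le k$.
\qed
\end{proof}

\section{Forcing Infinite Memory}

Let $\mathcal H$ be a finite game in which Max has one action per state, and
Min has in every state an action called \emph{pass}. Her other actions are
\emph{interventions}. We call $\mathcal H$ an \emph{intervention game} for a
payoff $g$ if there is $z>0$ such that:
\begin{description}
\item[(I1)] every play has payoff in $[0,1]$;
\item[(I2)] after every history, passing forever yields payoff $z$ almost
surely;
\item[(I3)] after every history, Min can make the expected payoff arbitrarily
small.
\end{description}
Here the payoff is always that of the whole play, including the history.

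\begin{proposition}\label{prop:core}
A payoff that has an intervention game is not finite-memory.
\end{proposition}

The proof distinguishes whether the payoff survives interventions at some
positive rate. If it does, we build a version of the Big Match~\cite{BF}, and
defeat finite memory as in \cite[Proposition~4.2]{KMSTbuchi}. If it does not,
we build a version of the co-B\"uchi example of~\cite{BBLbuchi}. The proposition
says that these two obstructions together cover all Borel payoffs.

\begin{proof}
A Min strategy in $\mathcal H$ is \emph{$\theta$-bounded} if after every
history it intervenes with probability at most~$\theta$. Let $\varphi(\theta)$
be the infimum of the expected payoffs of $\theta$-bounded strategies.

Our games consist of copies of~$\mathcal H$, and start in the initial state of
a \emph{main} copy. In the copy \textsf{Win}, Min can only pass. The copy
\textsf{Lose} is $\mathcal H$ itself. In the tables below, an action of
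$\mathcal H$ as an entry means that this action is performed within the current
copy. The name of a copy means that a pass is performed and the play continues
from the resulting state in that copy. The entry \textsf{Half} means
\textsf{Win} or \textsf{Lose}, each with probability~$1/2$. So every play
projects to a play of $\mathcal H$ with the same colours. In \textsf{Win} the
payoff is $z$ almost surely, and in \textsf{Lose} Min can make its expectation
arbitrarily small.

\medskip\noindent\emph{Case 1: $\varphi(\theta)>0$ for some
$\theta\in(0,1)$.}
The main copy is played as follows, where $b$ ranges over the interventions.
\[
\begin{array}{l|cc}
 & \ \text{pass}\ & b\\ \hline
 \text{watch} & \text{pass} & b\\
 \text{challenge}\ & \textsf{Lose} & \ \textsf{Win}
\end{array}
\]
We show that the value is positive. Given a Min strategy~$\pi$, let Max
challenge at the first time $\tau$ at which $\pi$ intervenes with probability
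greater than~$\theta$. Following $\pi$ before $\tau$ and passing from then on
is a $\theta$-bounded strategy in~$\mathcal H$. Hence, by (I1),
\[
 \varphi(\theta)\ \le\ \E(g\cdot\mathbf 1_{\tau=\infty})+\Prob(\tau<\infty).
\]
Max's response earns at least
\[
 \E(g\cdot\mathbf 1_{\tau=\infty})+\theta z\,\Prob(\tau<\infty)
 \ \ge\ \theta z\,\varphi(\theta).
\]
By (F1), the value is at least $\theta z\,\varphi(\theta)>0$.

Now fix a strategy with finitely many modes, and $\eta\in(0,1)$. Let $\pi_\eta$
be a memoryless Min strategy that gives every action positive probability and
passes with probability at least $1-\eta$. Call a pair of a main state and a
mode \emph{dead} if from it Max never challenges against~$\pi_\eta$. He then
never challenges against any strategy. Under $\pi_\eta$ the pairs form a finite
Markov chain. So there is $N$ such that, with probability at least $1-\eta$,
after $N$ steps Max has challenged or the pair is dead.

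Let Min follow $\pi_\eta$ for $N$ steps or until Max challenges. Unless the
play is then in \textsf{Win}, she uses (I3) with bound~$\eta$. A challenge in
the first $N$ steps meets an intervention with probability at most~$\eta$. So
the expected payoff is at most~$3\eta$. Hence no strategy with finitely many
modes guarantees a positive threshold.

\medskip\noindent\emph{Case 2: $\varphi(\theta)=0$ for all $\theta\in(0,1)$.}
The main copy is shown on the left, where $b$ ranges over the interventions. A
further copy \textsf{Snow}, a version of the snowball game (see~\cite{KMST}),
is shown on the right, where $b'$ ranges over all Min actions of~$\mathcal H$.
\[
\begin{array}{l|cccc}
 & \ \text{pass}\ & b & \text{stop} & \text{test}\\ \hline
 \text{safe} & \text{pass} & \ \text{pass}\ & \ \textsf{Half}\ & \textsf{Snow}\\
 \text{risky}\ & \text{pass} & b & \textsf{Half} & \textsf{Win}
\end{array}
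\qquad\qquad
\begin{array}{l|cc}
 & b' & \text{throw}\\ \hline
 \text{hide}\ & b' & \textsf{Half}\\
 \text{run} & \ \textsf{Half}\ & \textsf{Lose}
\end{array}
\]
Max can guarantee $z/2$ as follows. At step $n$ he plays risky with probability
$\theta_n=2^{-n-1}$. If Min tests at step $n$ and the play enters
\textsf{Snow}, he runs with probability $\theta_n$ in every later step. This
leads to \textsf{Half} with probability at least $1-\theta_n$. So a test at
step $n$ yields at least
\[
 \theta_nz+(1-\theta_n)^2z/2\ \ge\ z/2 .
\]
Stopping also yields at least $z/2$. It remains to consider plays that stay in
the main copy. Since $\sum_n\theta_n<\infty$, almost all of them perform only
passes after some history. For a fixed history, the measure of these
continuations is dominated by the law of $\mathcal H$ under passing. There are
countably many histories, so by (I2) almost all these plays have payoff~$z$.

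Suppose that a strategy $\sigma$ with finitely many modes guarantees~$z/2$. We
derive a contradiction in three steps.

First, there is $\gamma>0$ such that, whenever the play enters \textsf{Snow},
Min can hold the expected payoff to $(1-\gamma)z/2$, up to an arbitrarily small
error and without knowing the mode. Let $N$ be the number of pairs of a state
of $\mathcal H$ and a mode. Min plays uniformly at random for $N$ steps. If the
play is still in \textsf{Snow}, she uses (I3) and never throws. She also uses
(I3) in \textsf{Lose}. Consider the pair with which \textsf{Snow} is entered.
If no run is possible from it, then with positive probability Min does not
throw in the first $N$ steps, and the play stays in \textsf{Snow} forever.
Otherwise a run is possible within $N$ steps, and with positive probability it
meets a throw. Both probabilities depend only on the pair. Let $\gamma$ be
their minimum over all pairs. Then \textsf{Half} has probability at most
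$1-\gamma$, and the other plays contribute arbitrarily little.

Second, let $h$ be a history in the main copy that has positive probability
under $\sigma$ and some Min strategy. Let $\rho(h)$ be the conditional
probability that $\sigma$ plays risky after~$h$. Min can repeat her actions
from $h$ while the play agrees with~$h$, stop as soon as it does not, and test
after~$h$. Since $\sigma$ guarantees $z/2$,
\[
 \rho(h)\,z+(1-\rho(h))(1-\gamma)z/2\ \ge\ z/2 .
\]
Thus $\rho(h)\ge\theta$, where $\theta=\gamma/2$.

Third, since $\varphi(\theta)=0$, some $\theta$-bounded strategy $\pi$ in
$\mathcal H$ has expected payoff less than~$z/2$. After a history $h$ with
projection~$h'$, let Min choose each intervention $b$ with probability
$\pi(h')(b)/\rho(h)$, and pass otherwise. This is possible because
$\rho(h)\ge\theta$. Then $b$ is performed with probability exactly
$\pi(h')(b)$. So the projected play has the law induced by~$\pi$, and $\sigma$
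earns less than~$z/2$.
\qed
\end{proof}

\begin{lemma}\label{lem:nonflat}
If $f$ is nonconstant and finite-memory, and $Q_f$ is finite, then all
components are flat.
\end{lemma}
\begin{proof}
Suppose that $\lo_K<\hi_K$, and fix $g\in q\in K$. The payoff $g-\lo_K$ is
finite-memory. We construct an intervention game for it, contradicting
Proposition~\ref{prop:core}.

The game in which Max picks the edges of $K$, starting from~$q$, has positive
value for this payoff. So some strategy with finitely many modes has positive
expected payoff. It defines a finite Markov chain whose states are labelled by
classes in $K$ and whose transitions follow edges of~$K$. For a state $s$ with
label~$q'$, let $z(s)$ be the expectation from $s$ of $g'-\lo_K$, where
$g'\in q'$. This does not depend on~$g'$, because a finite Markov chain is a
finite game. Edges are leak-free, so $z(s)$ is the expectation of $z$ at the
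next state.

Let $z>0$ be the maximum of the $z(s)$. The states that attain it are closed
under transitions, and we discard all others. For every $q'\in K$ add a state
$s_{q'}$ with label~$q'$, from which a deterministic path along edges of $K$
leads to one of the remaining states. Now $z(s)=z$ for all states. So the
conditional expectation of the payoff is $z$ after every finite path of the
chain. By L\'evy's zero-one law the payoff is $z$ almost surely, from every
state and for every residual in the class that labels it.

Let $\mathcal H$ start in~$s_q$. A pass performs a step of the chain. For each
edge that leaves the current label, say with colour $c$ and target~$q'$, there
is an intervention that emits $c$ and moves to~$s_{q'}$. We have just shown
(I2). All plays emit words in~$X_q$, which gives (I1). By intervening forever
Min can follow any path of edges, which gives (I3).
\qed
\end{proof}

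\section{The Memory of a Payoff}

\begin{theorem}\label{thm:main}
Let $f:C^\omega\to\R$ be bounded and Borel, and $k\ge1$. The following are
equivalent.
\begin{enumerate}
\item $\mem(f)\le k$.
\item $f$ is of Baire class~1 and $\ind(f)\le k$.
\item $f$ is a positive affine image of the function computed by a leaky weak
automaton with at most $k$ states.
\end{enumerate}
\end{theorem}

Neither condition in item~2 implies the other.
\begin{example}
The objective ``colour $a$ occurs infinitely often'' over $\{a,b\}$ has
index~$1$ but no point of continuity. The objective ``some prefix has more
$a$'s than $b$'s'' is open but has infinite index. Both have infinite memory.
The objective ``each of $n$ given colours occurs'', over at least two colours,
is open and has memory exactly $2^n-1$.
\qed
\end{example}

\begin{proof}[of Theorem~\ref{thm:main}]
Constant payoffs satisfy all three items, so let $f$ be nonconstant. We noted
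after the definition of leaky weak automata that 3 implies~2. By
Lemma~\ref{lem:flat}, 2 implies~3. By Proposition~\ref{prop:upper}, 3
implies~1. Finally assume~1. Then $|Q_f|\le k$ by Lemma~\ref{lem:count}, all
components are flat by Lemma~\ref{lem:nonflat}, and Lemma~\ref{lem:flat}
gives~3.
\qed
\end{proof}

Item~2 is invariant under negation, so $\mem(f)=\mem(-f)$. For $k=1$, item~3
describes Everett's payoffs.

\begin{corollary}
We have $\mem(f)=1$ if and only if there are $\lambda:C\to[0,1]$,
$\rho:C\to\R$ and $e\in\R$ such that, with
$\Lambda_n=\prod_{i<n}\lambda(c_i)$,
\[
 f(c_0c_1\cdots)\ =\ \sum_{n\ge0}\Lambda_n\,(1-\lambda(c_n))\,\rho(c_n)
   \ +\ e\lim_{n\to\infty}\Lambda_n .
\]
\end{corollary}

For objectives, a hypothesis on exactly optimal strategies is already enough.

\begin{corollary}\label{cor:objectives}
For a Borel objective $W$ and $k\ge1$ the following are equivalent.
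\begin{enumerate}
\item $\mem(W)\le k$.
\item In every finite game in which Max has an optimal strategy, he has one
with $k$ modes.
\item $W$ is recognised by a deterministic weak automaton with at most $k$
states besides an accepting and a rejecting sink.
\end{enumerate}
For $k=1$ these are the objectives $C_0^*C_1C^\omega$ (reachability) and
$C_0^*C_1C^\omega\cup C_0^\omega$ (safety), where $C_0,C_1\subseteq C$ are
disjoint.
\end{corollary}
\begin{proof}
We may assume $\emptyset\ne W\ne C^\omega$. In the automaton on $Q_W$, all of
$r$, $\lambda$ and $e_K$ lie in $\{0,1\}$. A transition with $\lambda=0$ is a
transition to a sink. So 1 and~3 are equivalent by the proof of
Theorem~\ref{thm:main}. Clearly 1 implies~2.

Assume~2, and let Max be able to guarantee $t\in[0,1]$ in a finite
game~$\game$. Form a menu in which Min chooses between $\game$ and the lottery
that gives probability $t$ to $\Tmax$ and $1-t$ to~$\Tmin$. Max can win $\Tmax$
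surely. So the menu has value $t$ and an optimal strategy, and hence one with
$k$ modes. Using an extra mode for the first step, we obtain a strategy that
guarantees $t$ in~$\game$. Thus $\mem(W)\le k+1$, and $W$ is $\omega$-regular.

Distinct residuals of $W$ therefore differ on an ultimately periodic word. If
$\ind(W)>k$, we can take each $T_j$ in the proof of Lemma~\ref{lem:count} to
emit one such word. The game built there then has an optimal strategy, but none
with $k$ modes. So $\ind(W)\le k$, and 1 follows.
\qed
\end{proof}

\section{Infinite Action Sets}

The games in this section still have finitely many states. The counterexamples
adapt those of \cite[Sections 4 and~6]{KMST}.

\begin{theorem}\label{thm:actions}
Let $f$ be a bounded Borel payoff and $k\ge1$. In each row below, $k$ modes
suffice for $f$ in all games with the given action sets if and only if the
condition holds.
\begin{center}
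\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
 & Max & Min & condition\\ \hline
 (a) & countable & finite & $\ind(f)\le k$ and $f$ is lower semicontinuous\\
 (b) & finite & countable & $\ind(f)\le k$ and $f$ is upper semicontinuous\\
 (c) & countable & countable & $f$ depends only on the first colour
\end{tabular}
\end{center}
\end{theorem}
\begin{proof}
We may assume that $f$ is nonconstant. Bounded semicontinuous functions are of
Baire class~1. So the conditions in (a) and~(b) are sufficient by
Lemma~\ref{lem:flat} and Proposition~\ref{prop:upper}. The condition in (c) is
sufficient because only the first step matters.

Conversely, each row includes the finite games. So $\ind(f)\le k$, and all
components are flat. For each state of a component fix one outgoing edge.
Payoffs below refer to a normalised residual, which we reach by prefixing the
game with a suitable word.

(a) Suppose that $e_K>0$. Let the play follow the fixed edges of~$K$. In each
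step Max picks $i\ge1$, and with probability $2^{-i}$ the step leads
to~$\Tmin$. Picking $i=n+2$ at step $n$ guarantees~$e_K/2$. With finitely many
modes the probability of leaving is bounded away from zero in every step, so
Max guarantees only~$0$. Hence all $e_K$ are~$0$, and Lemma~\ref{lem:flat}
applies.

For (b) and (c) we use the following claim. Suppose that $u$ is nonempty and
that a game $\game$ has, for the payoff $\widehat{f_u}$, a value $v<1$ and no
optimal strategy. Emit~$u$, and in the last step of $u$ let Min pick $n\ge1$.
The play moves to $\Tmax$ with probability $2^{-n}$ and otherwise to~$\game$.
We claim that Max can guarantee $v$, but not with finitely many modes.

He can guarantee $v$ because he sees $n$ and $2^{-n}+(1-2^{-n})v>v$. Now fix a
strategy with finitely many modes. Its worst-case expected payoff in $\game$ is
a Lipschitz function of the initial distribution on modes, and is always less
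than~$v$. By compactness it is at most $v-\gamma$ for some $\gamma>0$. For
large~$n$, Min holds the expected payoff below~$v$.

(b) Suppose that $e_K<v<1$. Let $\game$ follow the fixed edges of $K$ for as
long as Max hides and Min waits. If Max runs and Min throws in the same step,
the step leads to~$\Tmin$. If exactly one of these happens, it leads to $\Tmax$
with probability $v$ and otherwise to~$\Tmin$. Running with a small constant
probability, and throwing at once, show that the value is~$v$. If Max never
runs against waiting, he can be held to $e_K<v$. Otherwise Min throws at the
first step in which he runs with positive probability, and again holds him
below~$v$. Since $K$ has an edge, its classes are reached by nonempty words, so
the claim applies. Hence all $e_K$ are~$1$.

(c) Suppose that $f_c$ is nonconstant for some $c\in C$. Let $\game$ be the
menu whose option $i\ge1$ gives probability $1/2-2^{-i}$ to $\Tmax$ and the
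rest to~$\Tmin$. It has value $1/2$ and no optimal strategy, so the claim
applies with $u=c$.
\qed
\end{proof}

\section{Game-Dependent Memory}

We return to finite games, and let the number of modes depend on the game. The
\emph{boundary sequence} of an objective $W$ is given by $\partial_0=C^\omega$
and
\[
 \partial_{n+1}\ =\ \overline{\partial_n\cap W}\ \cap\
 \overline{\partial_n\setminus W}.
\]
It is constant if $W$ and its complement are both dense. It reaches $\emptyset$
if $W$ is a Boolean combination of $m$ open sets, since by induction a point of
$\partial_n$ lies in at most $m-n$ of them.

\begin{theorem}\label{thm:finite}
\begin{enumerate}
\item A bounded Borel payoff of finite index is finite-memory if and only if it
is of Baire class~1. In particular, no nonconstant prefix-independent payoff is
finite-memory.
\item A Borel objective whose boundary sequence is eventually constant is
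finite-memory if and only if it is weak $\omega$-regular.
\end{enumerate}
\end{theorem}

Neither hypothesis can be omitted.

\begin{example}\label{ex:exotic}
We construct a finite-memory objective of infinite index. Let $A_0=a$, $B_0=b$,
$n_i=i+2$ and
\[
 A_{i+1}=A_i^{n_i}B_iA_iB_i,\qquad B_{i+1}=A_i^{n_i}B_iB_iB_i .
\]
Let $F_i=\{A_i,B_i\}^\omega$. Let $W_i$ consist of the words of $F_i$ with more
than $n_i$ consecutive blocks~$A_i$, and let $W=\bigcup_iW_i$. Each $W_i$ is
nonempty and disjoint from~$F_{i+1}$. For $j<i$, adding or removing a prefix
from $\{A_i,B_i\}^*$ does not affect membership in~$W_j$. So the residual of
$W$ after $B_i$ is $W_0\cup\dots\cup W_i$, and $W$ has infinite index.

Consider a finite game with at most $n_i$ states. Put
$W^-=W_0\cup\dots\cup W_i$ and $W^+=W^-\cup F_{i+1}$. Both are weak
$\omega$-regular, and $W^-\subseteq W\subseteq W^+$. It suffices to show that
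if Max can guarantee $t$ for~$W^+$, then he can guarantee $t$ for~$W^-$.

By Proposition~\ref{prop:upper}, he guarantees $t$ for $W^+$ with a strategy
$\sigma$ whose modes are the states of a complete deterministic weak automaton.
Let $Y_n$ be the worst-case winning probability of $\sigma$ from the state and
mode at step~$n$. This is a submartingale with finitely many values, so it is
almost surely eventually constant. Let $\tau$ be the first time at which the
emitted word is $uA_i^l$, with $u\in\{A_{i+1},B_{i+1}\}^*$ and $l\le n_i$, and
the game state and $Y$ are the same as they were after $uA_i^{l'}$ for some
$0\le l'<l$. Let $\sigma'$ follow~$\sigma$, except that at time $\tau$ it
resets the mode to the one it had after~$uA_i^{l'}$.

If $uA_i^{l'}y\in W^+$ then $uA_i^ly\in W^-$. Indeed, the extra blocks preserve
each $W_j$ with $j\le i$, and turn a word of $F_{i+1}$ into a word of~$W_i$. So
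after the reset $\sigma'$ wins $W^-$ with probability at least~$Y_\tau$. By the
pigeonhole principle, almost no play with $\tau=\infty$ emits a word
of~$F_{i+1}$. Hence for every~$\pi$
\[
 \Prob_{\sigma',\pi}(W^-)\ \ge\ \E_{\sigma,\pi}(Y_\tau\mathbf 1_{\tau<\infty})
   +\Prob_{\sigma,\pi}(W^+\text{ and }\tau=\infty)\ \ge\ t .
\]
The last inequality holds because, against~$\sigma$, Min can switch at time
$\tau$ to an almost best response.

So $W$ is finite-memory but not $\omega$-regular. Conversely, the open
objective ``some prefix has more $a$'s than $b$'s'' is of Baire class~1, but by
item~2 it is not finite-memory.
\qed
\end{example}

\begin{proof}[of Theorem~\ref{thm:finite}]
Both ``if'' directions follow from Theorem~\ref{thm:main}. The converse in
item~1 follows from Lemmas \ref{lem:nonflat} and~\ref{lem:flat}. A nonconstant
prefix-independent payoff has index~$1$ and no point of continuity.

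For item~2, let $W$ be finite-memory, and let $F$ be a nonempty closed
$\omega$-regular set. A finite game can restrict the emitted word to $F$ by
tracking a deterministic automaton, and all games below do so. Call a prefix of
a word in $F$ \emph{won} if all its extensions in $F$ lie in~$W$, \emph{lost}
if none does, and \emph{undecided} otherwise. A \emph{random phase} emits
colours uniformly among those allowed, and ends with probability $1/2$ after
each colour.

We first show that a finite automaton can tell which of the three cases holds.
Fix $c\in C$ and one of the players. After a random phase with word~$u$, offer
Max two options. The first, available if $uc$ is allowed, emits $c$ and lets
the fixed player pick all later colours. The second is a fair lottery over
which player picks all colours from now on. For undecided $u$ the second option
has worth~$1/2$. The first has worth $0$ or~$1$, which reveals whether $uc$ is
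won (if the fixed player is Min) or lost (if it is Max).

Max has an optimal strategy, and hence one with finitely many modes. After
every undecided $u$ it picks the better option with probability~$1$. The words
after which it picks the first option with positive probability form a regular
language. Running automata for these finitely many languages in parallel, we
can compute the status of $uc$ whenever $u$ is nonempty and undecided. Words of
length at most one are finitely many, and won or lost prefixes keep their
status. This gives the automaton.

By induction, every $\partial_n$ is closed and $\omega$-regular, and
$W\cap(\partial_n\setminus\partial_{n+1})$ is weak $\omega$-regular. So $W$ is
weak $\omega$-regular if some $\partial_n$ is empty.

It remains to exclude $F=\partial_n=\partial_{n+1}\ne\emptyset$. In this case
all prefixes are undecided. Let a random phase be followed by a phase in which
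Max picks all colours. He can guarantee~$1$, and so he can with a strategy
$\sigma$ with finitely many modes. By the subset construction, a deterministic
finite automaton computes from each nonempty prefix $u$ a mode $m(u)$ with
which $\sigma$ may begin the second phase after~$u$.

Let $\mathcal H$ track this automaton and a mode. A pass performs one step of
$\sigma$ in the second phase. An intervention emits an allowed colour and sets
the mode to $m(u)$, where $u$ is the whole word emitted so far. In the first
step, a pass acts as some fixed intervention. Then (I2) holds with $z=1$,
because $\sigma$ wins almost surely after $u$ from mode~$m(u)$. Property (I1)
is trivial, and (I3) holds because no prefix is won. This contradicts
Proposition~\ref{prop:core}.
\qed
\end{proof}

\section{Conclusion and Related Work}

In finite concurrent games, a bounded Borel payoff admits bounded memory
exactly when it is of Baire class~1 and has finite index. The best use of the
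memory is then to store the current residual. Randomising the updates, hiding
them, or letting them depend on states and actions does not lower the bound.

The picture differs for turn-based games without chance. On infinite graphs,
the prefix-independent objectives that are memoryless for both players are the
parity objectives~\cite{CN}. On such graphs, one finite colour-reading memory
for both players characterises the $\omega$-regular objectives~\cite{BRV}. The
memory of a safety objective on finitely branching graphs is the width of its
set of residuals under inclusion~\cite{CFH}. In our setting lotteries separate
even comparable residuals, and concurrency excludes every nontrivial
prefix-independent condition.

Two ingredients have older counterparts. For objectives, the equivalence of
items 2 and~3 in Theorem~\ref{thm:main} is essentially Staiger's theorem on
finite-state $\omega$-languages~\cite{Staiger}. The recursion~\eqref{eq:step}
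with one state is the form that Epstein~\cite{Epstein} derived for stationary
continuous expected utilities. Here stationarity and topological regularity are
both consequences of the assumption on strategies.

Earlier simplification results for concurrent games often assume optimal
strategies from all states or in all subgames. This is so for mean
payoff~\cite{FTV}, for B\"uchi objectives~\cite{BBLbuchi}, and for the transfer
theorems for prefix-independent objectives in~\cite{BBLsub}. They are
compatible with our lower bounds, in which Min can move the play to states
where Max has to approximate the value.

Two questions remain. Example~\ref{ex:exotic} shows that there are
finite-memory payoffs of infinite index, and we have no description of all of
them. We also do not know which payoffs admit bounded memory when Max is given
a step counter for free.

\end{document}
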